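\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Sharp contraction rates and an optimal picking strategy\\ for two-carousel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A picker alternates between two carousels and collects orders of $n\ge2$ independent, uniformly located items, with negligible handling times. For three picking strategies, Bossier, Vlasiou and Adan showed that the sojourn time distribution is the fixed point of a contraction, with constants between $1/e$ and $11/12$. We prove that, in a weighted sup norm, the contraction property holds for every strategy that selects a route as a function of the current order. We also show that the true rates of convergence for their strategies are exponentially small in $n$. The rate is asymptotic to $2^{1-n}$ for the unidirectional strategy, and to $\frac94\,3^{-n}$ for both bidirectional strategies and for avoiding the biggest gap on bidirectional carousels. Finally, we identify a strategy that maximises the throughput when orders are not known in advance. For bidirectional carousels we determine asymptotically how much is lost by avoiding the biggest gap instead.
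\end{abstract}

\section{Introduction}

In a carousel, goods are kept in bins on a closed loop, and the loop turns until the requested bin faces the picker. Since the machine can travel unattended, it is natural to let one picker serve two of them. While an order is collected from one carousel, the other brings the first item of its next order into position. The time between two consecutive order completions is called the sojourn time, and the reciprocal of its mean is the throughput.

A single carousel is well understood; see the survey \cite{LV}. The shortest route through the items of an order turns at most once \cite{BP}, and the distribution of its length is derived in \cite{LZ}. Pairs of carousels with single-item orders are analysed in \cite{PPF,VAW}. They lead to a Lindley-type equation, which is a contraction when preparation and picking times are independent and the picker has a positive chance of not waiting \cite{V}. Some forms of dependence are treated in \cite{VAB}.

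When an order has $n\ge2$ items, its preparation and picking times are dependent in a way that is dictated by the picking strategy. This case was studied by Bossier, Vlasiou and Adan \cite{BVA}, whose work is the closest to ours. They derive an integral equation for the sojourn time under one unidirectional and two bidirectional strategies. Their Theorems 1--3 state that these equations are contractions in the sup norm, with constants $(1-\frac1n)^{n-1}$, $(1-\frac1n)^{n-1}$ and $\frac{11}{12}$. We know of no later improvement of these constants. For the strategy that avoids the biggest gap between items, they assert the contraction property without proof. They also leave open which strategy is optimal for a pair of carousels, and compare seven candidates by simulation.

Here we work in the same model and study the exact geometric rate $\rho$ at which the iteration converges in the sup norm. This rate is also the infimum of the contraction constants over all equivalent norms. For the unidirectional strategy of \cite{BVA} we show that $\rho<2^{1-n}$ and $\rho\sim2^{1-n}$. For a class of bidirectional strategies that contains the other two strategies of \cite{BVA} and the biggest-gap strategy, we show that
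\[
\rho=\tfrac94\,3^{-n}\bigl(1+O(1/n)\bigr),
\]
with explicit bounds for each $n$. The contraction property itself holds much more widely. For any rule that selects a route as a function of the current order, $\rho\le n/(2n-1)$ on unidirectional carousels and $\rho\le\min\{3/4,2^{3-n}\}$ on bidirectional ones.

We then settle the question of optimality, for a picker who alternates and carousels that learn their orders one at a time. It is optimal to skip the gap that maximises its length minus the waiting time it causes. On bidirectional carousels this strategy also converges at a rate asymptotic to $\frac94\,3^{-n}$. There, avoiding the biggest gap is strictly worse for every $n\ge3$, but it increases the mean sojourn time by only $(1+o(1))2^{-n-1}n^{-2}$.

The recursion for the sojourn time and the fixed point formulation are taken from \cite{BVA}. Our general tools are classical: weighted norms in the manner of Bielecki \cite{Bi}, Collatz--Wielandt bounds for positive operators, and the representation of uniform spacings by exponential random variables \cite{P}. The unidirectional operator is of Hardy type, and the bounds in Section~\ref{ss:var} are a version of Muckenhoupt's criterion \cite{M}. The key observation for bidirectional carousels is that the rate depends only on orders whose items fit in half of the circle.

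Section~\ref{s:prel} sets up one integral equation for all strategies. Sections~\ref{s:uni} and~\ref{s:bi} deal with unidirectional and bidirectional carousels, and Section~\ref{s:opt} compares strategies by their throughput. The longer proofs are collected in the appendix.

\section{Preliminaries}\label{s:prel}

Each carousel is a circle of length 1 that rotates at unit speed. The picker alternates between the carousels and completes one order per visit. Switching and handling take no time. A carousel receives a new order as soon as its previous order is completed, and its position at that moment is called the origin. Orders are independent and, except in Section~\ref{ss:var}, consist of $n\ge2$ independent, uniformly located items.

The items cut the circle into \emph{gaps} of lengths $G_1,\dots,G_n$. We write $G=\max_jG_j$, so that $R=1-G$ is the length of the shortest arc containing the order. The following lemma is a form of the familiar observation that a shortest route skips one gap; cf.\ \cite{BP,LZ}.

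\begin{lemma}\label{l:gap}
However the carousel moves at speed at most 1, there is a gap $j$ with an endpoint that is picked at least $1-G_j$ time units before the order is completed. On a unidirectional carousel this endpoint is the item that follows the gap.
\end{lemma}
\begin{proof}
Unroll the circle onto the real line, and let $p<q$ be the smallest and the largest position at which an item is picked. Suppose that the pick at $p$ precedes the pick at $q$, as it must on a unidirectional carousel. The other case is the mirror image. Let $j$ be the gap that ends at $p$. Its other endpoint is picked at a position in $[p,q]$ that equals $p-G_j$ modulo 1. Hence $q-p\ge1-G_j$.
\end{proof}

A \emph{route} has two parts. The carousel first rotates to one of the items, along the shorter way if it is bidirectional. This takes the preparation time $B$. Thus $B\le\ell$, where $\ell=1$ for unidirectional and $\ell=\frac12$ for bidirectional carousels. Once the picker is present, the carousel rotates, turning only at items, until all items are collected. This takes the picking time $A$, and $A\ge R$ by Lemma~\ref{l:gap}.

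The \emph{route that skips gap $j$} starts from the nearer endpoint of that gap, or from the item following it in the unidirectional case, and moves away from the gap. It has $A=1-G_j$, and we denote its preparation time by $b_j$. For the biggest gap we write $b$.

A \emph{strategy} assigns to each order, measurably, a finite non-empty list of routes. The system uses a listed route that completes the order earliest. A list of length one is simply a rule that selects a route from the positions of the items, and the strategies analysed in \cite{BVA} are of this kind. Longer lists will allow us to include the optimal strategy. The sojourn times satisfy
\begin{equation}\label{e:rec}
S_{k+1}=\Phi_{k+1}(S_k),\qquad \Phi(s)=\min_{\text{listed routes}}\bigl\{(B-s)^++A\bigr\},
\end{equation}
where the $\Phi_k$ are independent copies of $\Phi$. The choice can be implemented, since $S_k$ is already determined when the preparation of order $k+1$ begins.

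For $x\ge0$ put
\[
Z_x=\min\{A+B-x:\ \text{listed routes with }A\le x\},\qquad\min\emptyset=\infty .
\]
Then $\Phi(s)\le x$ if and only if $s\ge Z_x$. If $Z_x$ is finite, then $R\le x$, and $Z_x\le B\le\ell$ for every listed route with $A\le x$. Moreover, $Z_x$ has no finite atoms. Indeed, $A+B$ is always one of countably many expressions of the form ``an integer plus an integer combination of the item positions'', in which the last item has an odd coefficient. It follows that if $S_k$ has distribution function $F$, then $S_{k+1}$ has distribution function
\begin{equation}\label{e:Omega}
\Omega F(x)=\p[Z_x<\infty]-KF(x),\qquad KF(x)=\E\bigl[F(Z_x);\,0<Z_x<\infty\bigr].
\end{equation}
For the three strategies in Theorems 1--3 of \cite{BVA}, this is the operator considered there.

Let $\mathcal L$ be the space of bounded measurable functions on $[0,\infty)$ with the sup norm, and let $\one$ be the constant function 1. The operator $K$ is positive, so $\|K^k\|=\|K^k\one\|$. This number is the best Lipschitz constant of $\Omega^k$. We define the \emph{rate} of a strategy as
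\[
\rho=\lim_{k\to\infty}\|K^k\|^{1/k}.
\]

\begin{lemma}\label{l:rate}
\emph{(i)} For each $c>\rho$ there is a bounded weight $w\ge1$ such that $\Omega$ has Lipschitz constant $c$ in the norm $\|F/w\|$. No norm equivalent to the sup norm gives a constant below $\rho$.

\emph{(ii)} If $\rho<1$, then $\Omega$ has a unique fixed point $F_S\in\mathcal L$. It is the steady-state sojourn time distribution, and for $k\ge1$,
\[
\tfrac12\|K^k\|\le\sup_{F}\|\Omega^kF-F_S\|\le\|K^k\|,
\]
where the supremum is over all distribution functions on $[0,\infty)$.
\end{lemma}
\begin{proof}
(i) The function $w=\sum_{k\ge0}c^{-k}K^k\one$ is bounded and satisfies $Kw\le cw$. Hence $|KF|\le cw\|F/w\|$. Conversely, a constant $c$ in an equivalent norm implies $\|K^k\|=O(c^k)$.

(ii) By (i), Banach's theorem applies. The fixed point is a uniform limit of distribution functions, and so is one itself. The upper bound follows from $\Omega^kF-F_S=(-K)^k(F-F_S)$. For the lower bound, note that $KF$ depends only on the restriction of $F$ to $[0,\ell]$. The $k$-th iterates started from point masses at 0 and at 2 therefore differ by $(-K)^k\one$.
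\end{proof}

We estimate $\rho$ by means of test functions.

\begin{lemma}\label{l:test}
\emph{(i)} Let $h\ge0$ be bounded and measurable on $[0,\ell]$. If $K\one\le\alpha h$ and $Kh\le ch$ on $[0,\ell]$, then $\|K^k\|\le\alpha c^{k-2}\sup h$ for $k\ge2$, and so $\rho\le c$.

\emph{(ii)} If $u\in\mathcal L$ is non-negative and not identically zero, and $K^ju\ge c^ju$ for some $j\ge1$ and $c\ge0$, then $\rho\ge c$.
\end{lemma}
\begin{proof}
By positivity, $K^{k-1}\one\le\alpha c^{k-2}h$ on $[0,\ell]$. Since $\|KF\|\le\sup_{[0,\ell]}|F|$, this gives (i). In (ii), iteration gives $\|K^{jk}u\|\ge c^{jk}\|u\|$.
\end{proof}

\section{Unidirectional carousels}\label{s:uni}

We begin with the strategy of \cite[Section 3]{BVA}, in which the carousel prepares by rotating to the first item it meets. We call it the \emph{first-item strategy}.

\subsection{Integral equation}
Here $B$ is the minimum and $A$ the range of $n$ uniform points. Their joint density at $A=y$, $B=v$ is $n(n-1)y^{n-2}$ for $y+v<1$. Thus $KF$ vanishes on $[1,\infty)$, and, as in \cite{BVA},
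\begin{equation}\label{e:uni}
KF(x)=nx^{n-1}\int_0^{1-x}F(z)\,dz,\qquad0\le x\le1 .
\end{equation}

\subsection{Contraction mapping}
From \eqref{e:uni} we get $\|K\|=(1-\frac1n)^{n-1}$. So the constant in \cite[Theorem 1]{BVA} is exact for one step in the unweighted norm. The subsequent steps contract far more strongly.

\begin{theorem}\label{t:uni}
For the first-item strategy and $n\ge2$, we have $\rho<2^{1-n}$ and
\[
\|K^k\|\le2^{-(n-1)(k-1)},\qquad k\ge1 .
\]
In particular, $\Omega$ is a contraction with constant $2^{1-n}$ in a weighted sup norm. This constant is asymptotically sharp: $\rho=2^{1-n}\bigl(1-O(n^{-1/2})\bigr)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Take $h(x)=x^{n/2-1}$ on $[0,1]$. Then
\[
Kh(x)=2\bigl(x(1-x)\bigr)^{n/2}h(x)\le2^{1-n}h(x).
\]
Also $K\one\le h$, because $nx^{n/2}(1-x)\le n(1-x)e^{-n(1-x)/2}\le2/e$. Since $h\le1$, the bound on $\|K^k\|$ follows.

The displayed inequality is strict almost everywhere, so $K^2h<4^{1-n}h$ on $(0,1)$. The ratio $K^2h/h=nx^{n/2}\int_0^{1-x}Kh(z)\,dz$ is continuous and vanishes at 0 and 1. Its maximum is therefore below $4^{1-n}$, which gives $\rho<2^{1-n}$. The lower bound is proved in Appendix~\ref{a:uni}.
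\end{proof}

\begin{remark}
For independent preparation and picking times, $\p[B_{k+1}>A_k]$ is a contraction constant \cite{V}. This does not carry over to the present model. For the first-item strategy that probability equals $\E[(1-A)^n]=(n+1)/\binom{2n}{n}$, which is much smaller than $\rho$ for large $n$.
\end{remark}

\subsection{Variable number of items}\label{ss:var}
Suppose that the order sizes are independent copies of a random variable $N\ge1$ with finite mean and generating function $g$. Lemmas~\ref{l:rate} and~\ref{l:test} remain valid. Equation \eqref{e:uni} also holds for $n=1$, and averaging it gives $KF(x)=g'(x)\int_0^{1-x}F(z)\,dz$. The rate can still be found up to a factor 2.

\begin{theorem}\label{t:var}
For the first-item strategy with order size $N$,
\[
\mu\le\rho\le2\mu,\qquad\text{where }\mu=\max_{0\le x\le1}\sqrt{g(x)g(1-x)}.
\]
\end{theorem}
\begin{proof}
The function $h=g'/\sqrt g$ is integrable, and $K\one\le h$ on $(0,1]$. Moreover, $Kh(x)=2g'(x)\sqrt{g(1-x)}$ is at most $2\mu h(x)$ and at most $2\E[N]$. Hence $\|K^k\|\le2\E[N](2\mu)^{k-2}$ for $k\ge2$.

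For $0<t<1$ let $u_t=g'\one_{[0,t]}$. Then $Ku_t\ge g(t)u_{1-t}$, so $K^2u_t\ge g(t)g(1-t)u_t$. Now apply Lemma~\ref{l:test}(ii).
\end{proof}

\subsection{Arbitrary strategies}
We return to orders of fixed size.

\begin{theorem}\label{t:uniall}
For $n\ge2$, every strategy for unidirectional carousels has $\rho\le\frac{n}{2n-1}\le\frac23$.
\end{theorem}
\begin{proof}
There are only $n$ routes, one for each first item. For the route that starts at a given item, $B$ is uniform on $[0,1]$, and $A$ is independent of $B$ with density $(n-1)y^{n-2}$. Summing over all routes and putting $v=x-y$, we obtain for $F\ge0$ and $x\le1$
\[
KF(x)\le n(n-1)\int_0^x(x-v)^{n-2}\int_0^{1-v}F(z)\,dz\,dv .
\]
Take $h(x)=n(n-1)\int_0^x(x-v)^{n-2}(1-v)^{n-1}dv$. Since $1-v-t\le(1-v)(1-t)$,
\[
\int_0^{1-v}h(z)\,dz=n\int_0^{1-v}(1-v-t)^{n-1}(1-t)^{n-1}dt\le\frac n{2n-1}(1-v)^{n-1}.
\]
Therefore $Kh\le\frac n{2n-1}h$. Finally, $K\one(x)\le nx^{n-1}$, while the substitution $v=xs$ gives $h(x)\ge n(n-1)x^{n-1}\int_0^1(1-s)^{2n-3}ds=\frac n2x^{n-1}$. So Lemma~\ref{l:test}(i) applies with $\alpha=2$.
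\end{proof}

\section{Bidirectional carousels}\label{s:bi}

We are mainly interested in the following strategies. The first three are those of \cite[Section 4]{BVA}.
\begin{enumerate}
\item \textsl{Nearest item:} rotate to the nearest item and keep the same direction.
\item \textsl{Nearest item, shorter direction:} rotate to the nearest item and collect the others in the direction that takes less time.
\item \textsl{Biggest gap:} use the route that skips the biggest gap.
\item \textsl{Best gap:} list the $n$ routes that skip a gap. Thus order $k+1$ skips a gap $j$ that maximises $G_j-(b_j-S_k)^+$.
\end{enumerate}

Since $\ell=\frac12$, we only need $K$ on $[0,\frac12]$, and there only orders with $R\le\frac12$ contribute. The vector of gaps is uniform on the simplex, so $\p[G_j>t]=(1-t)^{n-1}$. At most one gap exceeds $\frac12$, and therefore
\begin{equation}\label{e:R}
\p[R\le r]=nr^{n-1},\qquad0\le r\le\tfrac12 .
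\end{equation}

Given the gaps, the origin is uniformly located relative to the items. Suppose that some items, selected on the basis of the gaps, cut the circle into arcs of lengths $L_i$. Let $d$ be the distance from the origin to the nearest selected item. Arc $i$ contributes density 2 on $(0,L_i/2)$ to the conditional law of $d$. Hence, for $y\ge0$ and $m\ge1$,
\begin{equation}\label{e:d}
\E\bigl[((d-y)^+)^m\mid\text{gaps}\bigr]=\frac{2^{-m}}{m+1}\sum_i\bigl((L_i-2y)^+\bigr)^{m+1}.
\end{equation}
In the same way, for $r<\frac12$ the law of $(R,b)$ is the sum of two parts, each of density $2n(n-1)r^{n-2}$. They are supported on
\begin{equation}\label{e:parts}
0<b<\tfrac{1-r}2\quad\text{(origin in the biggest gap)},\qquad0<b<\tfrac r2\quad\text{(origin elsewhere)}.
\end{equation}

\subsection{Arbitrary strategies}

\begin{theorem}\label{t:biall}
Let $n\ge2$ and $d_n=\min\{\frac34,2^{3-n}\}$. Every strategy for bidirectional carousels satisfies
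\[
\rho\le d_n,\qquad\|K^k\|\le n2^{1-n}d_n^{\,k-2}\quad(k\ge2).
\]
There is a strategy with $\rho\ge(1-o(1))2^{-n}$, so the order $2^{-n}$ cannot be improved.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{a:biall}.
\end{proof}

\subsection{Nearest item, biggest gap and best gap}
The slow strategy in Theorem~\ref{t:biall} starts from the farther end of the biggest gap, which is plainly wasteful. We call a strategy \emph{regular} if it obeys two rules:
\begin{enumerate}
\item[(a)] every listed route has $B\le b$;
\item[(b)] if the origin lies in the biggest gap, then the route that skips this gap is listed.
\end{enumerate}
Both rules are natural. The route that skips the biggest gap minimises $A$, so nothing is gained by a longer preparation. In the situation of (b) it also minimises $B$.

Strategies 1--3 are regular. So is strategy 4, once we delete the routes with $b_j>b$, which changes neither $\Phi$ nor $Z_x$. All regular strategies share the same principal part
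\begin{equation}\label{e:K0}
K_0F(x)=2n(n-1)\int_0^xr^{n-2}\int_0^{\frac{1+r}2-x}F(z)\,dz\,dr,\qquad0\le x\le\tfrac12,
\end{equation}
which is the operator found in \cite[Lemma 1]{BVA} for strategy 1.

\begin{lemma}\label{l:reg}
For a regular strategy and $0\le x\le\frac12$, we have $KF(x)\ge K_0F(x)$ for all non-negative $F\in\mathcal L$. If $F$ is also non-decreasing on $[0,\frac12]$, then
\[
KF(x)\le K_0F(x)+2n(n-1)\int_0^xr^{n-2}\int_0^{r/2}F(z)\,dz\,dr .
\]
\end{lemma}
\begin{proof}
Only orders with $R\le x$ contribute. If the origin lies in the biggest gap, then $Z_x=R+b-x$ by (b). By \eqref{e:parts}, these orders contribute exactly $K_0F(x)$. For the other orders, (a) shows that $Z_x\le b$ whenever $Z_x$ is finite. The second part of \eqref{e:parts} then bounds their contribution.
\end{proof}

Put $c_2=\frac12$ and
\[
c_n=\frac94\cdot\frac{n-1}{n-2}\,3^{-n}+2\,(2\sqrt e)^{-n},\qquad n\ge3 .
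\]

\begin{theorem}\label{t:reg}
For $n\ge2$, every regular strategy, and in particular each of strategies 1--4, satisfies
\[
3^{-n}\le\rho\le c_n,\qquad\|K^k\|\le e\,n2^{-n}c_n^{\,k-2}\quad(k\ge2).
\]
Moreover, uniformly over regular strategies,
\[
\rho=\tfrac94\,3^{-n}\bigl(1+O(1/n)\bigr)\qquad\text{as }n\to\infty .
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{a:reg}.
\end{proof}

\begin{remark}
We have $c_3<0.23$, $c_5<0.018$ and $c_{10}<5.7\cdot10^{-5}$, whereas the constants of \cite{BVA} all exceed $1/e$. For $n=10$, three iterations from any initial distribution give $F_S$ with a uniform error below $2\cdot10^{-6}$.
\end{remark}

\begin{remark}
For strategy 2 and $n\ge3$, the constant $\frac{11}{12}$ can be reduced even for one step in the unweighted norm. Put $p=(2x-1)^+$ and $q=(4x-3)^+$. Evaluating the three integrals in \cite[Theorem 3]{BVA} at $F=\one$ gives, for $x\le1$,
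\[
K\one(x)=n(1-x)(x^{n-1}-p^{n-1})+p^n-\tfrac23x^n-\tfrac13q^n .
\]
Since $2x-1=\frac23x+\frac13(4x-3)$, convexity gives $p^n\le\frac23x^n+\frac13q^n$. Hence $\|K\|\le(1-\frac1n)^{n-1}$.
\end{remark}

\section{Comparison of strategies}\label{s:opt}

We now allow much more than the strategies of Section~\ref{s:prel}. A \emph{control} is any rule for moving the carousels at speed at most 1 in the permitted directions and for picking the items. It may be randomised, and it may use the whole past, including all orders received so far. The picker still alternates, and a carousel still receives an order when its previous one is completed. All seven rules simulated in \cite[Section 5]{BVA} are controls.

Let $C_k$ be the completion time of order $k$, with $C_{-1}=C_0=0$. We mark quantities for the best-gap strategy by a star. Its definition makes sense for unidirectional carousels as well.

\begin{theorem}\label{t:opt}
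For $n\ge2$ and either type of carousel, the best-gap strategy is optimal. Every control can be coupled with it so that $C_k^*\le C_k$ for all $k$. In particular, $\liminf_k\E[C_k]/k\ge\E[S^*]$, so the maximal throughput is $1/\E[S^*]$.
\end{theorem}
\begin{proof}
The origin of order $k$ is determined by the earlier orders and the randomisation, and is thus independent of order $k$. By rotation invariance, the orders seen from their own origins are independent and uniform under every control. We run the best-gap strategy on this same sequence.

The endpoint provided by Lemma~\ref{l:gap} cannot be picked before the picker arrives, at time $C_{k-1}$. Nor can it be picked before time $C_{k-2}+b_j$. Hence
\[
C_k\ge\min_j\bigl[\max\{C_{k-1},\,C_{k-2}+b_j\}+1-G_j\bigr],
\]
where $G_j$ and $b_j$ refer to order $k$. By \eqref{e:rec}, the times $C_k^*$ satisfy this relation with equality. The right-hand side is non-decreasing in $C_{k-1}$ and $C_{k-2}$, so $C_k^*\le C_k$ by induction.

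The variables $S_k^*$ are bounded, and they converge in distribution by Theorems~\ref{t:uniall} and~\ref{t:biall}. Thus $\E[C^*_k]/k\to\E[S^*]$.
\end{proof}

When $S_k=0$, the best gap gives the shortest route on a single carousel; cf.\ \cite[Equation (1.2)]{LZ}. When $S_k\ge\ell$, it is the biggest gap. The simulations in \cite{BVA} indicate that, for fixed order sizes, the biggest-gap strategy performs very well on bidirectional carousels. We can now say how close to optimal it is. Write $S^\circ$ for its steady-state sojourn time, and $H_n=\sum_{j=1}^n1/j$.

\begin{theorem}\label{t:mean}
For bidirectional carousels and $n\ge2$,
\[
1-\frac{H_n}n\le\E[S^*]\le\E[S^\circ]\le1-\frac{H_n}n+\frac{2^{-n}}{n+1},
\]
and $\E[S^*]=\E[S^\circ]$ if and only if $n=2$. As $n\to\infty$,
\[
\E[S^\circ]=1-\frac{H_n}n+\frac{1+o(1)}{2^{n}n^2},\qquad
\E[S^*]=1-\frac{H_n}n+\frac{1+o(1)}{2^{n+1}n^2}.
\]
\end{theorem}
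\begin{proof}
This is proved in Appendix~\ref{a:mean}.
\end{proof}

\begin{remark}
The quantity $1-H_n/n$ equals $\E[R]$. By Lemma~\ref{l:gap}, it remains a lower bound on the mean sojourn time even if all future orders are known. Such knowledge can therefore save only an exponentially small amount of time per order.
\end{remark}

\section*{Appendix}
\appendix

We use twice the elementary inequality
\begin{equation*}
1-t^2\le(1+t)e^{-t}\le1,\qquad t\ge-1. \tag{$*$}
\end{equation*}

\section{Proof of the lower bound in Theorem~\ref{t:uni}}\label{a:uni}
Let $n\ge5$, $m=n-1$ and $\omega=n^{3/4}>\pi$. Put $\theta=\arctan(\omega/m)$ and $\delta=(\pi-\theta)/(2\omega)<\frac12$. The function $U(t)=e^{mt}\cos(\omega t-\theta/2)$ satisfies $U(-\delta)=0$ and
\[
U'(t)=\sqrt{m^2+\omega^2}\,e^{mt}\cos(\omega t+\theta/2)=\sqrt{m^2+\omega^2}\,e^{2mt}U(-t).
\]
This is non-negative for $|t|\le\delta$. Define $u(\frac12+t)=U'(t)$ for $|t|\le\delta$, and $u=0$ elsewhere. For $|t|\le\delta$, \eqref{e:uni} gives
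\[
Ku(\tfrac12+t)=n(\tfrac12+t)^mU(-t)=2^{-m}\,\frac{n\bigl((1+2t)e^{-2t}\bigr)^m}{\sqrt{m^2+\omega^2}}\;u(\tfrac12+t).
\]
By $(*)$ we have $(1+2t)e^{-2t}\ge1-\pi^2/\omega^2$. Lemma~\ref{l:test}(ii) now yields
\[
\rho\ge2^{1-n}\,\frac{(1-\pi^2n^{-3/2})^{n}}{\sqrt{1+n^{-1/2}}}=2^{1-n}\bigl(1-O(n^{-1/2})\bigr).
\]

\section{Proof of Theorem~\ref{t:biall}}\label{a:biall}
Let $0\le x\le\frac12$ and $h(x)=x^{n-1}$. By \eqref{e:R}, $K\one\le nh$. In view of Lemma~\ref{l:test}(i), the upper bounds follow once we show that $Kh\le d_nh$.

Suppose that a listed route has $A\le x$. The gap in Lemma~\ref{l:gap} then has length at least $\frac12$, so it is the biggest gap. The first item of the route is thus within distance $x-R$ of one of its two endpoints. If that endpoint is at distance $v$ from the origin, then $Z_x\le B\le\min\{\frac12,v+x-R\}$. Given $R=r$, the distance of each endpoint from the origin is uniform on $[0,\frac12]$. Summing over both endpoints,
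\begin{align*}
Kh(x)&\le\int_0^xn(n-1)r^{n-2}\cdot4\int_0^{1/2}\min\{\tfrac12,v+x-r\}^{n-1}dv\,dr\\
&\le4\int_0^xn(n-1)r^{n-2}\Bigl(\frac{2^{-n}}n+2^{1-n}(x-r)\Bigr)dr
=2^{2-n}(x^{n-1}+2x^n)\le2^{3-n}h(x).
\end{align*}
This settles $n\ge4$. For $n=3$ we have $h\le\frac14$, so $Kh\le\frac14K\one\le\frac34h$.

For $n=2$, a finite $Z_x$ is at most the distance from the origin to the farther item. This distance equals $\frac12$ minus the distance from the antipode of the origin to the nearer item. The antipode is also uniformly located, so by \eqref{e:d} the conditional mean given $R=r$ is $\frac12-\frac14(r^2+(1-r)^2)\le\frac38$. Hence $Kh(x)\le\frac38\,\p[R\le x]=\frac34h(x)$.

For the last assertion, let the carousel rotate to the farther endpoint of the biggest gap and then move away from that gap. Then $A=R$. Applying the first part of \eqref{e:parts} to the antipode, we see that $(R,B)$ has density at least $2n(n-1)r^{n-2}$ on $r<\frac12$, $\frac r2<B<\frac12$. Take $u(z)=z^{n-1}\one_{[1/4,1/2]}(z)$. For $x,z\in[\frac14,\frac12]$, the value $B=z+x-r$ lies in this range whenever $x+z-\frac12<r<x$. Moreover, $0\le x+z-\frac12\le2xz$. Therefore, for $x\in[\frac14,\frac12]$,
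\[
Ku(x)\ge2n\int_{1/4}^{1/2}\bigl(x^{n-1}-(2xz)^{n-1}\bigr)z^{n-1}dz
=2^{-n}u(x)\cdot2n\int_{1/2}^1(t^{n-1}-t^{2n-2})\,dt .
\]
The last factor tends to 1, and Lemma~\ref{l:test}(ii) completes the proof.

\section{Proof of Theorem~\ref{t:reg}}\label{a:reg}
Throughout, $0\le x\le\frac12$.

\paragraph{Upper bound.}
For $n=2$, Lemma~\ref{l:reg} gives $K\one(x)\le(2x-3x^2)+x^2\le\frac12$. So Lemma~\ref{l:test}(i) applies with $h=\one$ and $\alpha=c=\frac12$.

For $n\ge3$ take $h(z)=e^{2nz}$. Since $\int_0^yh\le h(y)/(2n)$, Lemma~\ref{l:reg} gives
\[
\frac{Kh(x)}{h(x)}\le(n-1)\int_0^xr^{n-2}e^{n(1-3r)}e^{-4n(x-r)}dr+(n-1)\int_0^xr^{n-2}e^{n(r-2x)}dr .
\]
The function $r^{n-2}e^{n(1-3r)}$ is largest at $r=\frac{n-2}{3n}$. Its value there is
\[
3^{2-n}e^2\Bigl(\frac{n-2}n\Bigr)^{n-2}\le3^{2-n}\frac n{n-2},
\]
because $\log\frac n{n-2}\ge\frac2{n-1}$. The remaining exponential integrates to at most $\frac1{4n}$, so the first term is at most $\frac94\frac{n-1}{n-2}3^{-n}$. The second term is at most $x^{n-1}e^{-nx}$. This increases on $[0,\frac12]$ and is thus at most $2(2\sqrt e)^{-n}$. Hence $Kh\le c_nh$.

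Next, $K\one(x)\le nx^{n-1}\le\alpha h(x)$ with $\alpha=n\bigl(\frac{n-1}{2ne}\bigr)^{n-1}$. Since
\[
\alpha\sup h=\alpha e^n=e\,n2^{1-n}(1-\tfrac1n)^{n-1}\le e\,n2^{-n},
\]
Lemma~\ref{l:test}(i) gives both upper bounds. As $2\sqrt e>3$, we also have $c_n=\frac943^{-n}(1+O(1/n))$.

\paragraph{Lower bound for all $n$.}
Changing the order of integration in \eqref{e:K0} gives
\[
K_0F(x)=2n\int_0^{(1-x)/2}\Bigl(x^{n-1}-\bigl((2x+2z-1)^+\bigr)^{n-1}\Bigr)F(z)\,dz .
\]
Take $u(z)=z^{n-1}\one_{[0,1/3]}(z)$. For $x,z\le\frac13$ we have $z\le\frac{1-x}2$ and $2x+2z-1\le x(6z-1)\le x(3z)^2$. Thus, for $x\le\frac13$,
\[
Ku(x)\ge2nx^{n-1}\int_0^{1/3}\bigl(1-(3z)^{2n-2}\bigr)z^{n-1}dz=\frac{4n-4}{3n-2}\,3^{-n}u(x)\ge3^{-n}u(x).
\]
By Lemma~\ref{l:test}(ii), $\rho\ge3^{-n}$.

\paragraph{Asymptotic lower bound.}
Let $m=n-2\ge396$, and put
\[
\varphi(z)=\bigl(1-8m(3z-1)^2\bigr)^+,\qquad u(z)=e^{2mz}\varphi(z),\qquad V(r)=\bigl(3r^+e^{1-3r}\bigr)^m .
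\]
The support of $\varphi$ lies in $(0,\frac12)$. By $(*)$ and Bernoulli's inequality, $0\le V\le1$ and $V(r)\ge1-m(3r-1)^2$ for all real $r$. The latter is trivial when $|3r-1|\ge1$.

In \eqref{e:K0} substitute $r=x-\xi$ and $z=\frac{1+r}2-x-\eta$. We may integrate over all $\xi,\eta>0$, since $V$ and $\varphi$ vanish on the negative half-line. As $2(z-x)=1-3r-4\xi-2\eta$,
\begin{align*}
K_0u(x)&=2n(n-1)3^{-m}e^{2mx}\int_0^\infty\!\!\int_0^\infty V(r)\varphi(z)e^{-4m\xi-2m\eta}\,d\eta\,d\xi\\
&=\frac94\,3^{-n}\,\frac{n(n-1)}{m^2}\,e^{2mx}\,\E[V(r)\varphi(z)].
\end{align*}
In the last line, $\xi$ and $\eta$ are independent exponential random variables with rates $4m$ and $2m$.

Write $t=3x-1$, so that $3r-1=t-3\xi$ and $3z-1=-\frac t2-3(\frac\xi2+\eta)$. We have $\E[\xi^2]=\frac1{8m^2}$ and $\E[(\frac\xi2+\eta)^2]=\frac{21}{32m^2}$. Using $(a+a')^2\le2a^2+2a'^2$, we get
\[
\E[(3r-1)^2]\le2t^2+\frac3{m^2},\qquad\E[(3z-1)^2]\le\frac{t^2}2+\frac{12}{m^2}.
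\]
Both $V$ and $\varphi$ take values in $[0,1]$, so $V\varphi\ge V+\varphi-1$. Therefore
\[
\E[V(r)\varphi(z)]\ge1-\frac{99}m-6mt^2\ge\Bigl(1-\frac{99}m\Bigr)(1-8mt^2),
\]
where the last step uses $m\ge396$. Hence $Ku\ge K_0u\ge\frac943^{-n}(1-\frac{99}m)u$ on the support of $u$. Lemma~\ref{l:test}(ii) gives $\rho\ge\frac943^{-n}(1-\frac{99}{n-2})$, which matches the upper bound.

\section{Proof of Theorem~\ref{t:mean}}\label{a:mean}

\paragraph{The distribution on $[0,\frac12]$.}
Almost surely, the only route that skips a gap and can have $A\le\frac12$ is the one that skips the biggest gap. So for $x\le\frac12$, both strategies have $Z_x=R+b-x$ if $R\le x$, and $Z_x=\infty$ otherwise. Their iterates from a common starting point therefore agree on $[0,\frac12]$, and so do their fixed points.

On this interval $F_S(x)=nx^{n-1}-KF_S(x)\le nx^{n-1}$. By \eqref{e:d}, $\E[nb^{n-1}\mid R]=2^{1-n}(G^n+R^n)\le2^{1-n}$. Consequently $KF_S(x)\le\E[nb^{n-1};R\le x]\le2^{1-n}nx^{n-1}$, and
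\begin{equation}\label{e:sand}
(1-2^{1-n})\,nx^{n-1}\le F_S(x)\le nx^{n-1},\qquad0\le x\le\tfrac12 .
\end{equation}

\paragraph{Strict inequality.}
The maps $\Phi^*\le\Phi^\circ$ are constant on $[\frac12,\infty)$, and $\min\{S^*,\frac12\}$ has the same law as $\min\{S^\circ,\frac12\}$. Hence
\[
\E[S^\circ]-\E[S^*]=\E[\Phi^\circ(S^*)-\Phi^*(S^*)],
\]
with $S^*$ independent of the order. For $n=2$ both gaps have the same endpoints, so $\Phi^\circ=\Phi^*$.

For $n\ge3$ fix $0<\varepsilon<\frac1{6n}$. Consider the event that all gaps are within $\varepsilon$ of $\frac1n$, that the origin is within $\varepsilon$ of an item that is not an endpoint of the biggest gap, and that $S^*\le\varepsilon$. By \eqref{e:sand} it has positive probability. On this event,
\[
\Phi^\circ(S^*)\ge1-4\varepsilon>1-\tfrac1n+2\varepsilon\ge\Phi^*(S^*).
\]

\paragraph{Reduction to moments of gaps.}
For either strategy we have $\Phi(s)\ge R$. For $y\ge0$, we have $\Phi(s)>R+y$ if and only if $s<Z_{R+y}$, where $Z_{R+y}\le b-y\le\frac12$. Integrating over $y$ and using \eqref{e:sand}, we find
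\begin{equation}\label{e:Delta}
(1-2^{1-n})\Delta\le\E[S]-\E[R]\le\Delta,\qquad\Delta=\E\int_0^\infty n\,(Z_{R+y}^+)^{n-1}dy .
\end{equation}
Put $\kappa=2^{-n}/(n+1)$. For the biggest-gap strategy $Z_{R+y}=b-y$, so by \eqref{e:d},
\begin{equation}\label{e:big}
\Delta^\circ=\E[b^n]=\kappa\,\E\bigl[(1-G)^{n+1}+G^{n+1}\bigr]\le\kappa .
\end{equation}

For the best-gap strategy, let $G'$ be the length of the second biggest gap, $b'$ its preparation time, and $D=G-G'$. For $y<D$ we still have $Z_{R+y}=b-y$. For $y\ge D$ the second biggest gap may also be skipped, so $Z_{R+y}\le\min\{b,b'\}-(y-D)$. Thus
\begin{equation}\label{e:best}
0\le\Delta^*-\Delta^\circ+\E\bigl[((b-D)^+)^n\bigr]\le\E\bigl[\min\{b,b'\}^n\bigr].
\end{equation}
The endpoints of the two gaps cut the circle into arcs of lengths $G$ and $G'$, and at most two more arcs of total length $1-G-G'$. So \eqref{e:d} gives
\begin{align}
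\E\bigl[((b-D)^+)^n\bigr]&=\kappa\,\E\bigl[((1-G-2D)^+)^{n+1}+((G-2D)^+)^{n+1}\bigr],\label{e:m1}\\
\E\bigl[\min\{b,b'\}^n\bigr]&\le\kappa\,\E\bigl[(1-G-G')^{n+1}+2G^{n+1}\bigr].\label{e:m2}
\end{align}

\paragraph{Evaluation of the moments.}
Order the gaps as $G_{(1)}\ge\dots\ge G_{(n)}$, and put $G_{(n+1)}=0$ and $Y_j=j(G_{(j)}-G_{(j+1)})$. This is a linear bijection from the ordered simplex onto the simplex, so $(Y_1,\dots,Y_n)$ is uniform on the simplex. We have $D=Y_1$ and $G=\sum_jY_j/j$. In particular $\E[R]=1-H_n/n$, and the first display of the theorem follows from \eqref{e:Delta} and \eqref{e:big}.

Let $X=\sum_j\beta_jY_j$ be one of $G$, $G+2D$ and $G+G'$, so that $0\le X\le3G$. Let $\Gamma$ be an independent Gamma$(n,1)$ random variable. Then the $\Gamma Y_j$ are independent standard exponentials \cite{P}. Computing $\E[e^{-\Gamma X}]$ in two ways gives
\[
\E[(1+X)^{-n}]=\prod_{j=1}^n\frac1{1+\beta_j}.
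\]
In the three cases, this product equals $\frac1{n+1}$, $\frac1{2(n+1)}$ and $\frac3{(n+1)(n+2)}$ respectively.

On the event $\{G\le n^{-2/3}\}$ we have, for large $n$,
\[
(1-X)^{n+1}(1+X)^n=(1-X)(1-X^2)^n=1-O(n^{-1/3}).
\]
The complementary event has probability at most $n(1-n^{-2/3})^{n-1}=o(n^{-2})$. Hence $\E[((1-X)^+)^{n+1}]$ is asymptotic to $1/n$, $1/(2n)$ and $3/n^2$ in the three cases. Finally, $\E[G^{n+1}]\le2^{-n-1}+\p[G>\frac12]$ is exponentially small by \eqref{e:R}.

Inserting these estimates in \eqref{e:big}--\eqref{e:m2} gives $\Delta^\circ\sim\kappa/n$ and $\Delta^*\sim\kappa/(2n)$. Together with \eqref{e:Delta}, this proves the theorem.

\end{document}
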